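\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\X}{\mathbb{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}

\title{The Universal Prediction Variance on Nonstationary Mat\'ern Fields:\\
Exact Tail Exponent and the Price of an Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Universal Prediction (UP) variance of Ben Salem, Roustant, Gamboa and Tomaso measures the uncertainty of a surrogate by the disagreement of its leave-one-out sub-models. We determine how far it can be trusted, and how well it replaces knowledge of the covariance in sequential design. The unknown function is a periodic Mat\'ern field in dimension $d$, of smoothness $\nu>d/2$ with $\nu+d/2$ not an even integer, driven by a noise whose variance is an \emph{arbitrary unknown finite measure}. Evaluations are exact. The surrogate is fitted on a sufficiently dense design and satisfies a nondegeneracy condition, which we verify for kriging, polynomial regression and moving least squares with Gaussian weights.

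For $2\le q\le\infty$, the worst-case probability that the $L^q$ error exceeds $t$ times the largest UP standard deviation has exact order $t^{-r}$, where $\sum_{j\ge1}(1-j/r)_+=\nu-d/2+d/q$. We then compare a cell-wise version of UP-SMART, without exploration term, with the best sequential design that knows the covariance. For rates below the saturation order of the surrogate, after $n$ evaluations it loses a constant factor if $q<r$, and a factor $O(n^{1/r-1/q})$ if $q>r$. In the second case no strategy, based on cross-validation or not, can guarantee a smaller exponent for all rates.
\end{abstract}

\noindent\textbf{keywords} Surrogate models, Cross-validation, Design of experiments, Oracle inequalities

\section{Introduction}

Sequential design needs a local measure of the error of a surrogate model. For a Gaussian process with known covariance, the kriging variance is such a measure. In practice the covariance is unknown, the function is much more active in some regions than in others, and the surrogate need not be a kriging model. Ben Salem, Roustant, Gamboa and Tomaso \cite{UP} proposed to read the uncertainty from the leave-one-out sub-models of whichever surrogate is in use. Their weighted predictions form the Universal Prediction (UP) distribution, and the UP-SMART algorithm samples where its variance is large. Related criteria appear in \cite{Jin,KvB,Moh}.

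The weak point of such criteria is that sub-models can agree by accident. For this reason a distance penalty is added to the UP variance in \cite{UP}, and the evidence given there for UP-SMART is numerical. Two questions remain. How often is the UP variance much smaller than the error? How much does a design driven by it lose against one that knows the true covariance?

We answer both for periodic Mat\'ern fields driven by a noise with an arbitrary variance measure $V$, under the smoothness assumption \eqref{eq:ass} and for admissible surrogates (Definition \ref{def:adm}) on sufficiently dense designs. Nothing is assumed on $V$ except finiteness. It may be carried by points, surfaces or fractals, and a random $V$ gives non-Gaussian fields. One explicit exponent $r$ governs both answers.
\begin{itemize}
\item The ratio of the $L^q$ error to the largest UP standard deviation has worst-case tail of exact order $t^{-r}$ (Theorem \ref{th:tail}).
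\item Splitting the cell with the largest UP score matches every rate of the known-covariance oracle below saturation if $q<r$. This always includes the mean square error. If $q>r$, the loss is $O(n^{1/r-1/q})$. The constants do not depend on $V$ (Theorem \ref{th:upper}).
\item No strategy that does not know $V$ can guarantee a smaller exponent for all rates (Theorem \ref{th:lower}). In the uniform norm, the price of the unknown covariance is thus $n^{1/r}$, up to arbitrarily small powers of $n$.
\end{itemize}

Existing guarantees for leave-one-out uncertainty, such as the jackknife+ \cite{Barber}, its kriging version \cite{Jaber} and the concentration bounds of \cite{Bartel}, need exchangeable or independent design points and average over the prediction site. On the design side, the closest work is that of M\"uller-Gronbach and Ritter \cite{MGR}. They construct asymptotically optimal two-stage designs for univariate Gaussian functions whose local smoothness is unknown but varies regularly. To our knowledge, no bound that is uniform over all variance measures has been published, and neither has the exponent $r$.

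Section \ref{sec:back} fixes the setting. Section \ref{sec:cal} treats the calibration of the UP variance and Section \ref{sec:ref} treats sequential refinement. Section \ref{sec:conc} lists the limits of the results. The proofs are gathered in Section \ref{sec:proofs}.

\section{Background and notations}\label{sec:back}

\subsection{General notation}

The input space is the torus $\X=\R^d/\mathbb Z^d$. A \emph{cell} is a dyadic cube $Q=x_Q+\ell[0,1)^d$ of side $\ell=\ell(Q)\le1$. In particular $\X$ is a cell. Balls are open, and $\mathcal P_m$ is the space of polynomials of degree at most $m$. We write $A\lesssim B$ if $A\le CB$, where $C$ may depend on the fixed parameters, the reference design and the surrogate, but not on $V$, $Q$ or the budget $n$.

Throughout, $\kappa>0$ and
\begin{equation}\label{eq:ass}
\nu>d/2,\qquad \nu+d/2\notin2\mathbb N,\qquad 2\le q\le\infty .
\end{equation}
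Set $\gamma=\nu+d/2$, $a=\nu-d/2$ and $\tau=a+d/q$. Let $r>1$ be the unique solution of
\begin{equation}\label{eq:r}
\sum_{j\ge1}\Big(1-\frac jr\Big)_+=\tau .
\end{equation}
It increases with $\tau$, and $r=2\tau+1$ when $2\tau$ is an integer. With $K=\lfloor r\rfloor$ and $J=K(K+1)/2$, Equation \eqref{eq:r} reads
\begin{equation}\label{eq:K}
K-\tau=J/r .
\end{equation}

\subsection{The random function}

Let $L=(\kappa^2-\Delta)^{\gamma/2}$ on $\X$, and let $g$ solve $Lg=\delta_0$. For a finite Borel measure $V$ on $\X$, let $W$ be the centered Gaussian noise with $\E\,W(\varphi)W(\psi)=\int\varphi\psi\,dV$. The function to be emulated is
\[
f(x)=\int_\X g(x-y)\,W(dy),\qquad\text{that is,}\qquad Lf=W .
\]
Its law is denoted by $\PP_V$. Since $a>0$, the kernel $g$ is H\"older continuous and $f$ has continuous paths for every $V$. Lebesgue measure gives the stationary Mat\'ern field of smoothness $\nu$ \cite{LRL}. Random measures give non-Gaussian Mat\'ern fields as in \cite{Bolin}.

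\subsection{Sub-models and the UP variance}

Fix $m\ge0$ and a reference design $D=\{x_1,\dots,x_M\}\subset[0,1]^d$. We assume that no nonzero element of $\mathcal P_m$ vanishes at $M-1$ points of $D$. The fill distance of $D$ is $\max_{x\in[0,1]^d}\dist(x,D)$.

Given data $\mathbf y\in\R^M$, a surrogate method returns a master model $\hat s$ on $[0,1]^d$ and sub-models $\hat s_{-i}$ fitted without $(x_i,y_i)$. All these maps are assumed measurable. The UP distribution of \cite{UP} is
\[
\sum_{i=1}^Mw_i(x)\,\delta_{\hat s_{-i}(x)},\qquad
w_i(x)=\frac{1-e^{-|x-x_i|^2/\rho_0^2}}{\sum_j\big(1-e^{-|x-x_j|^2/\rho_0^2}\big)} ,
\]
and $\hat\sigma^2(x)$ is its variance. Any fixed $\rho_0>0$ is allowed. Let $\pi\in\mathcal P_m$ be the least squares fit of $\mathbf y$, and let $v=\mathbf y-\pi|_D$ be the vector of residuals.

\begin{definition}\label{def:adm}
The surrogate is \emph{admissible of degree $m$} if there is $\Lambda$ such that, for all $\mathbf y$,
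\[
\|\hat s-\pi\|_\infty\le\Lambda|v|,\qquad \Lambda^{-1}|v|\le\|\hat\sigma\|_\infty\le\Lambda|v| .
\]
\end{definition}

This condition does not involve the law of $f$.

\begin{proposition}\label{pr:adm}
The following surrogates are admissible of degree $m$.
\begin{enumerate}
\item Polynomial regression of degree $m$, and moving least squares of degree $m$ with Gaussian weights.
\item Universal kriging with trend $\mathcal P_m$ and any continuous strictly positive definite kernel, with or without nugget. The kernel may depend continuously on hyperparameters, estimated within a compact set and shared by the sub-models.
\item Any method at all, if its master model and sub-models are clipped to the band $\pi\pm C|v|$ and its UP distribution is mixed in fixed proportions with that of a surrogate above.
\end{enumerate}
\end{proposition}

On a cell $Q$ we apply the surrogate to the data $f(x_Q+\ell x_i)$ and transport the result to $Q$. This gives $\hat s_Q$ and $\hat\sigma_Q$. The error and the \emph{UP score} of the cell are
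\[
\err(Q)=\|f-\hat s_Q\|_{L^q(Q)},\qquad U(Q)=\ell^{d/q}\sup_{x\in Q}\hat\sigma_Q(x).
\]

\section{Calibration of the UP variance}\label{sec:cal}

\subsection{The exact tail exponent}

\begin{theorem}\label{th:tail}
Assume \eqref{eq:ass}. There is $h_0=h_0(d,\nu,\kappa,q,m)>0$ with the following property. If $D$ has fill distance at most $h_0$ and the surrogate is admissible of degree $m$, then for every cell $Q$ and every $t\ge1$,
\[
c_Q\,t^{-r}\ \le\ \sup_V\ \PP_V\big(\err(Q)>t\,U(Q)\big)\ \le\ C\,t^{-r}.
\]
Here $c_Q>0$, and $C$ does not depend on $Q$.
\end{theorem}

The case $Q=\X$, $m=0$ covers a global kriging model with constant trend, however badly its kernel is specified. For $q=\infty$, the band $\hat s_Q\pm t\sup_Q\hat\sigma_Q$ contains $f$ on the whole cell with probability at least $1-Ct^{-r}$, for every $V$. By integration the same holds for a random $V$.

In the worst case the studentized error therefore has the tail of a Student variable with $r$ degrees of freedom. This number depends on the smoothness and on the loss. It does not grow with the number of design points.

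\subsection{Illustrative example}

Let $V$ consist of $K+1$ unit masses on a line, with small spacing $\vartheta$, away from the design. Then $f$ is a sum of $K+1$ translates of $g$ with Gaussian coefficients. The design sees this cluster through its moments, and the $j$th moment typically has size $\vartheta^j$. With probability of order $\prod_{j<K}\vartheta^{K-j}=\vartheta^J$, all moments are $O(\vartheta^K)$. The sub-models then agree to within $O(\vartheta^K)$, while $f$ has a spike of $L^q$ norm of order $\vartheta^\tau$. The ratio is $t=\vartheta^{\tau-K}$, and $\vartheta^J=t^{-r}$ by \eqref{eq:K}. The main content of Theorem \ref{th:tail} is that no measure is worse than this one.

\section{Sequential refinement}\label{sec:ref}

\subsection{Introduction}

Adaptive partitions driven by the true local error, or by a known local norm, are classical \cite{BS,BD}. Target-dependent greedy kernel algorithms also use the true residual \cite{WSH}. When only point values are available, guarantees for adaptive rules usually assume that fine features cannot hide, as in the cone conditions of \cite{Choi}. Here they can hide, and Theorem \ref{th:tail} says how often.

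A \emph{strategy with budget $k$} chooses at most $k$ points one after the other, using the values already seen and possibly an independent randomization. It then returns any function $\hat f$. The oracle risk is
\[
e_k^\star(V)=\inf\ \E_V\|f-\hat f\|_q ,
\]
where the infimum is over all strategies with budget $k$, including those tailored to $V$. The oracle can be arbitrarily fast: it can be exact if $V$ has finitely many atoms. Piecewise polynomials of degree $m$, in contrast, saturate at the rate $n^{-(m+1)/d}$. So we use the benchmark
\[
R_{n,\alpha}(V)=\max_{0\le k\le n}\Big(\frac{k+1}{n+1}\Big)^{\alpha}e_k^\star(V),\qquad\alpha>0 .
\]
It equals $e_n^\star(V)$ when $(k+1)^\alpha e_k^\star(V)$ is nondecreasing. If $e_k^\star(V)\le A(k+1)^{-\alpha'}$ for all $k$, with $\alpha'\le\alpha$, then $R_{n,\alpha}(V)\le A(n+1)^{-\alpha'}$.

\subsection{Cell-wise UP-SMART}

The algorithm fits one surrogate per cell, as treed emulators do \cite{GL}. It has no distance penalty, and it does not use $V$.

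\begin{algorithm}\label{al}
\textbf{Inputs:} a budget $n\ge M$, the exponent $q$, the design $D$ and a surrogate method.
\begin{enumerate}
\item Start from the partition $\{\X\}$. Evaluate $f$ on $D$ and compute $U(\X)$.
\item While at least $2^dM$ evaluations remain, select a cell of the partition with the largest score $U$ and replace it by its $2^d$ children. On each child, evaluate $f$, fit the surrogate and compute $U$.
\item Among the partitions met, keep one whose largest score is smallest.
\end{enumerate}
\textbf{Output:} the function $\hat s_n$ equal to $\hat s_Q$ on each cell $Q$ of that partition.
\end{algorithm}

\subsection{Comparison with the oracle}

\begin{theorem}\label{th:upper}
Under the assumptions of Theorem \ref{th:tail}, let $m\ge a$, $0<\alpha<(m+1)/d$ and $1\le s<r$. There is $C$ such that, for every finite measure $V$ and every $n\ge M$,
\[
\big(\E_V\|f-\hat s_n\|_q^s\big)^{1/s}\le C\,\Pi_n\,R_{n,\alpha}(V),\qquad
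\Pi_n=\begin{cases}1&\text{if }q<r,\\ (\log n)^{1/q}&\text{if }q=r,\\ n^{1/r-1/q}&\text{if }q>r.\end{cases}
\]
\end{theorem}

The polynomial factor is not specific to cross-validation.

\begin{theorem}\label{th:lower}
Assume \eqref{eq:ass} and $q>r$. For every $\varepsilon>0$ there are $\alpha_0$ and $n_0$ with the following property. For every $n\ge n_0$ and every strategy with budget $n$, even one that knows $\nu$ and $\kappa$, there is a finite measure $V\ne0$ such that
\[
\E_V\|f-\hat f\|_q\ \ge\ n^{1/r-1/q-\varepsilon}\,R_{n,\alpha}(V)\qquad\text{for all }\alpha\ge\alpha_0 .
\]
\end{theorem}

The degree $m$ is free in Theorem \ref{th:upper}, so every $\alpha$ can be reached. Hence $(1/r-1/q)_+$ is the infimum of the exponents $e$ such that, for every $\alpha$, some strategy has risk $O(n^eR_{n,\alpha}(V))$ uniformly in $V$.

The condition $q<r$ is equivalent to $q<q_c$, where $q_c>0$ solves $\sum_{j\ge1}(q_c-j)_+=aq_c+d$. We always have $q_c>2$, because $q=2$ gives $\tau=\nu>1/2$. Table \ref{tab} gives some values.

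\begin{table}[ht]
\centering
\caption{Tail exponents and price of an unknown covariance}\label{tab}
\begin{tabular}{cccccc}
\hline
$d$&$\nu$&$r$ for $q=2$&$r$ for $q=\infty$&$q_c$&$\Pi_n$ for $q=\infty$\\
\hline
1&5/2&6&5&16/3&$n^{1/5}$\\
2&3/2&4&2&16/5&$n^{1/2}$\\
2&5/2&6&4&24/5&$n^{1/4}$\\
\hline
\end{tabular}
\end{table}

\subsection{Examples}

\begin{corollary}\label{co}
Let $q=2$, under the assumptions of Theorem \ref{th:upper}. Then $(\E_V\|f-\hat s_n\|_2^2)^{1/2}\lesssim An^{-\alpha}$ in each of the following cases, provided $\alpha<(m+1)/d$.
\begin{enumerate}
\item For some $\delta>0$ and all $\ell$, at most $C\ell^{-\delta}$ cells of side $\ell$ have positive mass. Here $A=V(\X)^{1/2}$ and $\alpha=\nu/\delta$.
\item $V=\sum_ib_i^2\delta_{y_i}$ with $|b_i|\le Ai^{-1/\beta}$ and $0<\beta<2$. Here $\alpha=\nu/d+1/\beta-1/2$.
\end{enumerate}
For the Mat\'ern field driven by symmetric normal inverse Gaussian noise, the root mean square error is $O(n^{-\nu/d-1/2})$ if $m+1>\nu+d/2$.
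\end{corollary}

This last field has the stationary Mat\'ern covariance. By the eigenvalue bound \cite{Ritter}, every linear predictor on a design that does not depend on the data has root mean square error at least $cn^{-\nu/d}$. This includes kriging with the correct covariance on the design that maximizes the kriging variance. The UP variance gains a factor $n^{1/2}$ over it, in every dimension.

\section{Conclusion}\label{sec:conc}

For the fields studied here, the UP variance is a valid measure of uncertainty whatever the nonstationarity, with polynomial tails of a known order. It drives a design that matches the rates of the oracle in mean square. For losses beyond $q_c$ it pays the smallest possible exponent.

The results have limits. Theorem \ref{th:upper} concerns the cell-wise algorithm, and not the original UP-SMART with one global surrogate. The threshold $h_0$ comes from a compactness argument, so it and the constants are not explicit. Nonperiodic fields, noisy evaluations, and the cases $\nu\le d/2$ or $\nu+d/2\in2\mathbb N$ are not covered. We do not know whether the logarithm at $q=r$ is needed. The uniform bound also controls the error on minima and level sets, but we claim no optimality for optimization or inversion.

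\section{Proofs}\label{sec:proofs}

\subsection{Admissible surrogates}

\begin{proof}[Proof of Proposition \ref{pr:adm}]
With fixed hyperparameters, the models in items 1 and 2 are linear in $\mathbf y$, continuous in $x$, and reproduce $\mathcal P_m$. This gives the two upper bounds. Moreover $\|\hat\sigma\|_\infty$ is a seminorm in $\mathbf y$. The weights are positive off $D$, so it vanishes only if all sub-models equal one function $\phi$. It suffices to show that $\mathbf y\in\mathcal P_m|_D$ in that case.

For interpolating kriging, $\phi$ interpolates all the data. Its expansion $\sum c_ik(\cdot,x_i)+p$ with $c\perp\mathcal P_m|_D$ is unique. Since $\phi=\hat s_{-i}$, we get $c_i=0$ for every $i$.

For regression, and for kriging with a nugget, $\hat s_{-i}$ minimizes $\sum_{j\ne i}(y_j-\phi(x_j))^2$ plus a quadratic penalty that vanishes exactly on $\mathcal P_m$. Varying $\phi$ by a constant gives $\sum_{j\ne i}(y_j-\phi(x_j))=0$ for every $i$, so all residuals vanish. Varying $\phi$ by a multiple of itself then shows that its penalty is zero.

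For moving least squares, the deletion formula is $\hat s(x)-\hat s_{-i}(x)=a_i(x)e_i(x)/(1-h_i(x))$. Here $a_i$ are the shape functions, and $e_i$ and $h_i<1$ are the residuals and leverages of the local fit at $x$. The normal equations give $\sum a_ie_i=0$. If the sub-models coincide, it follows that $a_ie_i\equiv0$. Since $a_i(x_i)>0$ and $e_i$ is analytic, $e_i\equiv0$.

By continuity, the constants are uniform over a compact set of hyperparameters. In item 3, all predictions lie within $O(|v|)$ of $\pi$, and the variance of a mixture is at least the weighted sum of the variances.
\end{proof}

\subsection{Facts on the kernel}

The kernel $g$ is the periodization of a multiple of $|x|^{a/2}\mathcal K_{a/2}(\kappa|x|)$, where $\mathcal K$ is the modified Bessel function. Put $G(x)=|x|^a\log|x|$ if $a$ is an even integer, and $G(x)=|x|^a$ otherwise. Off the origin, the Fourier transform of $G$ is a nonzero multiple of $|\xi|^{-\gamma}$. We use three standard facts.

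\medskip\noindent\textbf{(K1)} The kernel $g$ is real analytic off $\mathbb Z^d$. Near $0$ it equals $g_1+Gg_2$, with $g_1,g_2$ real analytic and $g_2(0)\ne0$. This is the series expansion of $\mathcal K_{a/2}$.

\medskip\noindent\textbf{(K2)} For $|\beta|>a$ we have $|\partial^\beta g(x)|\lesssim\dist(x,\mathbb Z^d)^{a-|\beta|}$. For small $\rho$ there is a polynomial $p_\rho$ of degree at most $a$ such that $\rho^{-a}(g-p_\rho)(\rho\,\cdot)$ is bounded, uniformly in $\rho$, in a H\"older norm on $B(0,1)$ and in every $C^k$ norm on $\{1/4\le|x|\le1\}$. This follows from (K1): take the Taylor polynomial of $g_1$, and add $g_2(0)|x|^a\log\rho$ if $a$ is even.

\medskip\noindent\textbf{(K3)} Fix $\varphi\in C_c^\infty(B(0,2))$ equal to $1$ on $B(0,1)$. For $B=B(z,\rho)$ with $\rho\le1/4$, put $\varphi_B=\varphi((\cdot-z)/\rho)$. For disjoint balls $B_i$ of radii $\rho_i$,
\[
\big\|\big(\rho_i^\tau\langle u,L\varphi_{B_i}\rangle\big)_i\big\|_{\ell^q}\lesssim\|u\|_q .
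\]
Indeed, on $\R^d$ Fourier inversion gives $|L\varphi_B|\lesssim\rho^{-\gamma}$, and the convolution kernel of $L$ is $O(|x|^{-d-\gamma})$ off the origin. So $|L\varphi_B(x)|\lesssim\rho^{-\gamma}(1+|x-z|/\rho)^{-d-\gamma}$. Hence $\rho^a|\langle u,L\varphi_B\rangle|$ is at most a constant times the infimum over $B$ of the Hardy--Littlewood maximal function of $u$. The maximal theorem concludes.

\subsection{A dense design sees every sum of few sources}

The first lemma is a doubling inequality of the kind proved in \cite{FN}. We include a proof.

\begin{lemma}\label{le:doub}
Let $H_1,\dots,H_N$ be bounded holomorphic functions of $(x,\lambda)$, for $x\in\mathbb C^d$ with $|x|_\infty<4R$ and $\lambda$ near $\lambda_*\in\mathbb C^k$. There are $C$ and $k_0$ such that, for $\lambda$ close enough to $\lambda_*$, every $H=\sum c_iH_i(\cdot,\lambda)$ satisfies
\[
\sup_{|x|_\infty\le2R}|H(x)|\le C\|H\|,\qquad \|H\|:=\max_{|\beta|\le k_0}|\partial^\beta H(0)| .
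\]
\end{lemma}

\begin{proof}
Let $A_\beta(\lambda)\in\mathbb C^N$ be the coefficient of $x^\beta$ in $(H_1,\dots,H_N)$. It is $O((4R)^{-|\beta|})$. By Noetherianity, the germs of the $A_\beta$ with $|\beta|\le k_0$ generate the module generated by all of them, for some $k_0$. Cartan's theorem \cite[Chapter II, Section D]{GR} provides a polydisc around $\lambda_*$ on which every bounded holomorphic vector with germ in this module is a combination of the generators, with holomorphic coefficients bounded by a fixed multiple of its supremum. So $|c\cdot A_\beta(\lambda)|\le C(4R)^{-|\beta|}\|H\|$ there, for all $\beta$. Sum over $\beta$.
\end{proof}

Fix $\chi\in C_c^\infty(\R^d)$ equal to $1$ on $[0,1]^d$, and write $\langle\xi\rangle=1+|\xi|$.

\begin{lemma}\label{le:sparse}
There are $h_0>0$ and $C$ with the following property. Let $D$ have fill distance at most $h_0$, let $Q$ be a cell and let $0\le j\le K$. Every function
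\[
u(x)=\sum_{i=0}^jc_i\,g(x_Q+\ell x-y_i)+p(x),\qquad c_i\in\R,\quad y_i\in\X,\quad p\in\mathcal P_m,
\]
satisfies $|\widehat{\chi u}(\xi)|\le C\langle\xi\rangle^{j-\gamma}\max_D|u|$ for all $\xi\in\R^d$.
\end{lemma}

\begin{proof}
Otherwise there are, for some $j$, designs $D_n$ with fill distance tending to $0$, cells of side $\ell_n$ and functions $u_n$ such that
\begin{equation}\label{eq:contra}
\sup_\xi\langle\xi\rangle^{\gamma-j}|\widehat{\chi u_n}(\xi)|>n\max_{D_n}|u_n| .
\end{equation}
We pass to subsequences freely.

\emph{Step 1: decomposition.} We write $u_n=G_n*\mu_n+H_n$ on a ball $B_R=B(0,R)$ that contains the support of $\chi$. The signed measure $\mu_n$ has at most $j+1$ atoms, which converge in $B_R$, and $H_n$ is as in Lemma \ref{le:doub} with a convergent parameter.

If $\ell_n=\ell$ is constant, take $G_n=g(\ell\,\cdot)$ and let $H_n$ be the polynomial part. Lift the sources to $\R^d$ so that sources with the same limit in $\X$ have the same limit in $\R^d$.

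Suppose now that $\ell_n\to0$. Each source contributes a multiple of $g(\ell x-w)$, where $w\in[-\frac12,\frac12]^d$ converges. There are three cases.
\begin{itemize}
\item If $\lim w\ne0$, then for any $R$ the function $g(\ell x-w)$ is holomorphic in $(x,\ell,w)$ for $|x|_\infty<4R$ and $(\ell,w)$ near its limit.
\item If $w\to0$ and $t=\ell/|w|\to0$, let $\theta=w/|w|$ converge. By (K1), $g(\ell x-w)$ is a linear combination of $g_1(\ell x-w)$, $G(tx-\theta)g_2(\ell x-w)$ and $|tx-\theta|^ag_2(\ell x-w)$. These are holomorphic in the same sense, with parameters $(\ell,w,t,\theta)$.
\item If $z=w/\ell$ converges, then $g(\ell x-w)=\ell^aG_n(x-z)+g_1(\ell x-w)$, where $G_n=G\,g_2(\ell\,\cdot)$. For even $a$ there is one more term, a multiple of the holomorphic function $|x-z|^ag_2(\ell x-w)$.
\end{itemize}
The terms $G_n(x-z)$ form $G_n*\mu_n$. All the others, with $p$, form $H_n$.

\emph{Step 2: normalization.} Put $|\mu|=\max_{|\beta|\le j}|\mu(z^\beta)|$. Any $\phi\in C^j(B_R)$ agrees at $j+1$ given points with a polynomial of degree at most $j$ whose coefficients are $O(\|\phi\|_{C^j})$, as in Kergin interpolation \cite{Kergin}. To see this, write $\phi(z)=\phi(z_0)+\sum_k(z-z_0)_k\phi_k(z)$ with $\phi_k\in C^{j-1}$ and use induction. Therefore
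\begin{equation}\label{eq:mu}
|\mu_n(\phi)|\le C|\mu_n|\,\|\phi\|_{C^j(B_R)} .
\end{equation}
Normalize $u_n$ so that $|\mu_n|+\|H_n\|=1$. Then $|\hat\mu_n(\xi)|\le C\langle\xi\rangle^j$. Multiplying $G_n$ by a fixed wide cutoff does not change $\chi\,(G_n*\mu_n)$, and makes its Fourier transform $O(\langle\xi\rangle^{-\gamma})$ uniformly in $n$. Convolution with $\hat\chi$ preserves the bound $O(\langle\xi\rangle^{j-\gamma})$. By Lemma \ref{le:doub}, $\chi H_n$ is bounded in every $C^k$. So the left side of \eqref{eq:contra} is bounded, and $\max_{D_n}|u_n|\to0$.

By \eqref{eq:mu} and Montel's theorem, $\mu_n$ tends to a distribution $\mu$ with finite support, and $H_n$ tends to an analytic function $H$, with $|\mu|+\|H\|=1$. Off a finite subset of $B_R$, the functions $u_n$ converge locally uniformly to $u=G_\infty*\mu+H$, where $G_\infty$ is $g(\ell\,\cdot)$ or $g_2(0)G$. Hence $u=0$ on $(0,1)^d$ outside a finite set.

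\emph{Step 3: the limit is trivial.} Let $S$ be the support of $\mu$, together with its periodic copies if $\ell$ is constant. The function $u$ is analytic on $B_R\setminus S$, and it vanishes on a component of this set. If $\mu\ne0$, that component has a boundary point $z\in S\cap B_R$. Near $z$,
\[
u=\big(P(\partial)(Gg_3)\big)(\cdot-z)+\text{an analytic function},
\]
where $P\ne0$ is a polynomial, $g_3$ is analytic and $g_3(0)\ne0$. Let $P_k$ be the leading homogeneous part of $P$, and apply $\partial_1^N$ with $N>a$. The most singular term is $g_3(0)\partial_1^NP_k(\partial)G$, which is homogeneous of degree $a-k-N<0$. So it vanishes on a half-line if $d=1$, and on $\R^d\setminus\{0\}$ if $d\ge2$.

For $d=1$ this is impossible, since $a=\gamma-1$ is not an odd integer. For $d\ge2$, taking Fourier transforms shows that $\xi_1^NP_k(\xi)|\xi|^{-\gamma}$ is a polynomial off the origin. This is impossible too, since $|\xi|^\gamma$ is not a rational function when $\gamma\notin2\mathbb N$. So $\mu=0$. Then $H=0$, which contradicts the normalization.
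\end{proof}

\subsection{The upper bound in Theorem \ref{th:tail}}

Let $u_y$ be $g(x_Q+\ell\,\cdot-y)$ minus its least squares polynomial on $D$, and let $v_y=u_y|_D$. Put
\[
F=\int u_y\,W(dy),\qquad v=F|_D,\qquad\|F\|=\|F\|_{L^q([0,1]^d)} .
\]
By admissibility, $\err(Q)\le\ell^{d/q}(\|F\|+\Lambda|v|)$ and $U(Q)\ge\ell^{d/q}|v|/\Lambda$. It suffices to prove $\PP(\|F\|>t|v|)\lesssim t^{-r}$.

Let $\lambda_0^2\ge\lambda_1^2\ge\cdots$ be the eigenvalues of the covariance $\int v_yv_y^\top dV(y)$ of $v$, completed by zeros. If $\lambda_0=0$, then $\|F\|=0$ by Lemma \ref{le:sparse} with $j=0$. So assume $\lambda_0>0$.

\emph{Step 1: selecting sources.} We claim that for each $j\le K$ there is a linear map $S_j$ from $\R^M$ to functions such that
\begin{equation}\label{eq:select}
\E\big|\widehat{\chi(F-S_jv)}(\xi)\big|^2\lesssim\langle\xi\rangle^{2(j-\gamma)}\lambda_j^2,\qquad
\big|\widehat{\chi S_jv}(\xi)\big|\lesssim\langle\xi\rangle^{j-\gamma}|v| .
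\end{equation}
We use volume sampling \cite{DRVW}. We may assume that $j$ is at most the rank of the covariance, since the map found for the rank serves for all larger $j$. Let $\mathsf e_j$ be the $j$th elementary symmetric function of the $\lambda_i^2$. The Cauchy--Binet formula gives
\[
\int|v_{y_1}\wedge\dots\wedge v_{y_j}|^2\,dV^{\otimes j}=j!\,\mathsf e_j .
\]
Compare this identity for $j$ and $j+1$. It yields points $y_1,\dots,y_j$ whose vectors $v_{y_i}$ are independent and span a space $E$ with
\[
\int\dist(v_y,E)^2\,dV(y)\le(j+1)\,\mathsf e_{j+1}/\mathsf e_j\lesssim\lambda_j^2 .
\]
Let $S_j$ be the orthogonal projection onto $E$, followed by the linear map $v_{y_i}\mapsto u_{y_i}$. In particular $S_0=0$. The function $u_y-S_jv_y$ has at most $j+1$ sources, and its restriction to $D$ has norm $\dist(v_y,E)$. Lemma \ref{le:sparse}, integrated against $V$, gives the first bound in \eqref{eq:select}. Applied to $S_jv$, it gives the second.

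\emph{Step 2: small residuals.} For $\eta>0$ put $\omega_j=(1+\lambda_j^2/\eta^2)^{1/2}$ and
\[
Z=Z(\eta)=\E\,e^{-|v|^2/2\eta^2}=\prod_{j\ge0}\omega_j^{-1}.
\]
Let $\tilde\PP$ have density $Z^{-1}e^{-|v|^2/2\eta^2}$ with respect to $\PP$. This changes the law of $v$ and leaves the part of $F$ independent of $v$ unchanged. So under $\tilde\PP$ the field is centered Gaussian, no linear functional has a larger variance than under $\PP$, and $\tilde\E|v|^2\le M\eta^2$. By \eqref{eq:select},
\[
\tilde\E|\widehat{\chi F}(\xi)|^2\lesssim\eta^2\min_{j\le K}\langle\xi\rangle^{2(j-\gamma)}\omega_j^2 .
\]
Split $\chi F$ into the frequency blocks $2^l\le\langle\xi\rangle<2^{l+1}$, $l\ge0$. On each block use Plancherel's identity and Bernstein's inequality $\|\cdot\|_q\lesssim2^{ld(1/2-1/q)}\|\cdot\|_2$. Since $\gamma-d+d/q=\tau$,
\begin{equation}\label{eq:blocks}
\tilde\E\|F\|\lesssim\eta\sum_{l\ge0}m_l,\qquad m_l=\min_{j\le K}2^{l(j-\tau)}\omega_j .
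\end{equation}
The same computation under $\PP$, with $j=0$, gives $\E\|F\|\lesssim\lambda_0$.

\emph{Step 3: the exponent.} Let $\theta_j=1/r$ for $0\le j<K$, and $\theta_K=1-K/r\in[0,1/r)$. Then $\sum\theta_j=1$, and $\sum j\theta_j=K-J/r=\tau$ by \eqref{eq:K}. For $l\le l'$ we have $\omega_0\ge m_{l'}2^{l'\tau}$, and $\omega_j\ge m_l2^{l(\tau-j)}$ for $1\le j\le K$. As all $\omega_j\ge1$,
\[
Z^{-1/r}\ge\prod_{j\le K}\omega_j^{\theta_j}\ge\min(m_l,m_{l'})\,2^{(l'-l)\tau/r}.
\]
Among any $k+1$ indices, the largest and the smallest differ by at least $k$. So at most $k$ of the $m_l$ exceed $Z^{-1/r}2^{-k\tau/r}$. Hence $\sum m_l\lesssim Z^{-1/r}$, and \eqref{eq:blocks} gives $\tilde\E\|F\|\lesssim\eta Z^{-1/r}$. All moments of a Gaussian norm are comparable. Markov's inequality of order $2r$ therefore yields
\[
\PP\big(|v|\le\eta,\ \|F\|>t\eta/2\big)\le\sqrt e\,Z\ \tilde\PP\big(\|F\|>t\eta/2\big)\lesssim\min\big(Z,\ t^{-2r}/Z\big).
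\]
For $\eta\le\lambda_0$ we have $Z(\eta/2)\le\sqrt{2/5}\,Z(\eta)$. So the sum of the right side over $\eta=2^{-i}\lambda_0$, $i\ge0$, is $O(t^{-r})$. This bounds $\PP(\|F\|>t|v|,\ |v|\le\lambda_0)$. The remaining event is contained in $\{\|F\|>t\lambda_0\}$, whose probability is also $O(t^{-r})$. \qed

\subsection{Silent clusters and the lower bound in Theorem \ref{th:tail}}

Let $\rho$ and $\vartheta$ be small, and let $e_1$ be the first basis vector. For $z\in\X$ and $\zeta\in\R^{K+1}$, define the \emph{cluster}
\[
u_{z,\zeta}=\sum_{i=0}^K\zeta_i\,g(\cdot-z-i\vartheta\rho e_1).
\]
Call $\zeta$ \emph{silent} if $1\le|\zeta|\le2$ and $|\sum_i\zeta_ii^j|\le\vartheta^{K-j}$ for $0\le j<K$. The Vandermonde matrix is invertible, so a standard Gaussian vector is silent with probability of exact order $\vartheta^J$.

\begin{lemma}\label{le:silent}
If $\zeta$ is silent, there is a function $\tilde u_{z,\zeta}$, equal to $u_{z,\zeta}$ outside $B(z,\rho)$, such that
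\[
\|L\tilde u_{z,\zeta}\|_2\lesssim\vartheta^K\rho^{-d/2},\qquad
\|u_{z,\zeta}-\tilde u_{z,\zeta}\|_q\gtrsim(\vartheta\rho)^\tau .
\]
\end{lemma}

\begin{proof}
Let $\tilde g=g-\varphi_{B(0,\rho/4)}(g-p_\rho)$. It equals $g$ outside $B(0,\rho/2)$. By (K2), $\|g-\tilde g\|_2\lesssim\rho^\nu$ and $\|\nabla^k\tilde g\|_2\lesssim\rho^{\nu-k}$ for an integer $k>\gamma+K$. Use the first bound and $Lg=\delta_0$ for frequencies below $1/\rho$, and the second bound for the others. This gives
\[
\|\partial_1^jL\tilde g\|_2\lesssim\rho^{-j-d/2},\qquad 0\le j\le K .
\]
Define $\tilde u$ like $u$, with $\tilde g$ in place of $g$. The two agree outside $B(z,\rho)$ when $K\vartheta\le1/2$. Taylor's formula of order $K$ for the translations gives
\[
\|L\tilde u\|_2\lesssim\sum_{j\le K}(\vartheta\rho)^j\vartheta^{K-j}\rho^{-j-d/2}\lesssim\vartheta^K\rho^{-d/2}.
\]
Now choose $i$ with $|\zeta_i|\ge(K+1)^{-1/2}$, and let $B=B(z+i\vartheta\rho e_1,\vartheta\rho/2)$. Then $\langle u,L\varphi_B\rangle=\zeta_i$, while $|\langle\tilde u,L\varphi_B\rangle|\le\|L\tilde u\|_2\|\varphi_B\|_2\lesssim\vartheta^{K+d/2}$. Apply (K3) to $u-\tilde u$.
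\end{proof}

To finish the proof of Theorem \ref{th:tail}, fix a small ball $B(z,\rho)\subset Q$ that contains no design point. Constants may now depend on $Q$. Take $V=\sum_{i=0}^K\delta_{z+i\vartheta\rho e_1}$, so that $f=u_{z,\zeta}$ with $\zeta$ standard Gaussian. If $\zeta$ is silent, the data are values of $\tilde u$, and $\|\tilde u\|_\infty\lesssim\|L\tilde u\|_2\lesssim\vartheta^K$. By admissibility, $U(Q)+\|\hat s_Q\|_\infty\lesssim\vartheta^K$. Since $K>\tau$, Lemma \ref{le:silent} gives $\err(Q)\gtrsim\vartheta^\tau$ for small $\vartheta$. Choose $\vartheta^{\tau-K}=C_1t$ with $C_1$ large. Then $\err(Q)>tU(Q)$ with probability at least $c\vartheta^J=c(C_1t)^{-r}$. \qed

\subsection{Proof of Theorem \ref{th:upper}}

Define $p$ by $1/p=\alpha+1/q$. Let $\bar q=q$ if $q<\infty$. If $q=\infty$, let $\bar q\ge\max(2,p,r)$ be finite. For a cell $Q$ of side $\ell$, put
\[
b_0(Q)=\ell^\tau V(Q)^{1/2},\qquad
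b(Q)^2=\ell^{2\tau}\int\Big(1+\frac{\dist(y,Q)}{\ell}\Big)^{2(a-m-1)}dV(y).
\]
We count the cells where these exceed $\eta$ by
\[
\cN_0(\eta)=\sum_Q\min\big(1,b_0(Q)/\eta\big)^{\bar q},\qquad
\cN(\eta)=\sum_Q\min\big(1,b(Q)/\eta\big)^{\bar q}.
\]
Since $\bar q\ge2$ and $\tau>0$,
\begin{equation}\label{eq:desc}
\sum_{Q'\subset Q}b_0(Q')^{\bar q}\lesssim b_0(Q)^{\bar q},\qquad\text{and so}\qquad
\cN_0(\eta)\lesssim\big(V(\X)^{1/2}/\eta\big)^{\bar q}.
\end{equation}

\begin{lemma}\label{le:b}
Let $m\ge a$.
\begin{enumerate}
\item For every $k\ge1$, $\E\,\err(Q)^k+\E\,U(Q)^k\lesssim b(Q)^k$.
\item Let $p'>0$ satisfy $d/p'<m+1+d/q$. If $\cN_0(\eta)\le(A/\eta)^{p'}$ for all $\eta\ge\eta_0$, then $\cN(\eta)\lesssim(A/\eta)^{p'}$ for all $\eta\ge\eta_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
A H\"older norm of $u_y$ on $[0,1]^d$ is $O(\ell^a(1+\dist(y,Q)/\ell)^{a-m-1})$. This follows from (K2): subtract a translate of $p_\rho$, with $\rho$ a fixed multiple of $\ell$, if $\dist(y,Q)\le\ell$, and a Taylor polynomial otherwise. For the finitely many large cells the bound is trivial. Dudley's entropy bound then shows that all $L^k(\PP)$ norms of $\sup_{[0,1]^d}|F|$ are $O(\ell^{-d/q}b(Q))$. Admissibility gives item 1.

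Let $\mathcal A_i(Q)$ consist of the $i$th ancestor of $Q$ and the cells of the same size that touch it. These cells cover all points at distance less than $2^i\ell$ from $Q$. Hence
\[
b(Q)^2\lesssim\sum_i4^{-i(m+1+d/q)}\sum_{Q'\in\mathcal A_i(Q)}b_0(Q')^2 .
\]
Choose $\theta$ with $d/p'<\theta<m+1+d/q$. Then $b(Q)\lesssim\max_i\max_{Q'\in\mathcal A_i(Q)}2^{-i\theta}b_0(Q')$. A given $Q'$ lies in $\mathcal A_i(Q)$ for $O(2^{id})$ cells $Q$. So $\cN(\eta)\lesssim\sum_i2^{id}\cN_0(2^{i\theta}\eta)$, which gives item 2.
\end{proof}

The next lemma turns a bound on the oracle risk into a bound on $\cN_0$.

\begin{lemma}\label{le:oracle}
Let $V\ne0$ and $A=\max_{k\le n}(k+1)^\alpha e_k^\star(V)$. Then $\cN_0(\eta)\lesssim(A/\eta)^p$ for all $\eta\ge\eta_n:=A(n+1)^{-1/p}$.
\end{lemma}

\begin{proof}
\emph{Step 1: separated balls.} Let $B_i$ be finitely many balls of radii $\rho_i\le1/4$ whose doubles are disjoint. Put $t_i=\rho_i^\tau V(B_i)^{1/2}$. We claim that, after removal of its $2k$ largest terms, the sequence $(t_i)$ has $\ell^q$ norm $O(e_k^\star)$.

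We may discard the balls with $t_i=0$. Given the history of a strategy with budget $k$, the noise $W$ is Gaussian with covariance $I-P$ on $L^2(V)$. Here $P$ is the orthogonal projection onto the span of the observed functions $g(x-\cdot)$, as follows by conditioning on one value at a time. Its rank is at most $k$, and the $\varphi_{B_i}$ are orthogonal. So all but at most $2k$ of the variables $W(\varphi_{B_i})=\langle f,L\varphi_{B_i}\rangle$ keep at least half of their variance. For these indices, the conditional mean of $\rho_i^\tau|\langle f-\hat f,L\varphi_{B_i}\rangle|$ is at least $ct_i$. The claim follows from Jensen's inequality and (K3).

In the same way, $W(1)=\kappa^\gamma\int f$ gives $V(\X)^{1/2}\lesssim e_0^\star\le A$. With \eqref{eq:desc}, this proves the lemma for $\eta\ge A$.

\emph{Step 2: a Whitney partition.} Let $\eta_n\le\eta\le A$, and let $H>1$ be chosen later. Implicit constants do not depend on $H$. Let $\varrho(x)$ be the largest $\rho\le1/4$ with $\rho^\tau V(B(x,\rho))^{1/2}\le H\eta$. This function is bounded away from $0$, and it is $1$-Lipschitz by inclusion of balls. Call a cell with center $c_Q$ \emph{light} if $8\sqrt d\,\ell(Q)\le\varrho(c_Q)$. The maximal light cells form a finite partition $\mathcal W$. Let $\mathcal T$ be the set of their strict ancestors, so that $\#\mathcal W\le2^d\#\mathcal T$.

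If $Q\in\mathcal T$ and $\rho=8\sqrt d\,\ell(Q)\le1/4$, then $\rho^\tau V(B(c_Q,\rho))^{1/2}>H\eta$. So some cell $Q'$ of the same size that meets this ball has $b_0(Q')\gtrsim H\eta$. Therefore
\[
\#\mathcal T\lesssim1+\cN_0(H\eta).
\]
For $Q\in\mathcal W$, we have $b_0(Q)\le H\eta$, and maximality gives $\varrho(c_Q)\le17\sqrt d\,\ell(Q)$. The ball $B_Q=B(c_Q,\sqrt d\,\ell(Q))$ contains $Q$, and its double has radius at most $\varrho(c_Q)/4$. If two such doubles meet, the two values of $\varrho$ are comparable, and so are the sides. Hence each double meets boundedly many others, and $\mathcal W$ splits into boundedly many families with disjoint doubles.

\emph{Step 3: a recursion.} Choose an integer $k\le n$ with $k\le(A/\eta)^p\le k+1$. Then $e_k^\star\le A(k+1)^{-\alpha}\le\eta(A/\eta)^{p/q}$. Apply Step 1 to each family. This gives
\[
\sum_{Q\in\mathcal W}\big(b_0(Q)/\eta\big)^{\bar q}\lesssim kH^{\bar q}+
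\begin{cases}(A/\eta)^p&\text{if }q<\infty,\\ \#\mathcal W&\text{if }q=\infty.\end{cases}
\]
Every cell is in $\mathcal T$ or is contained in a cell of $\mathcal W$. By \eqref{eq:desc},
\[
\cN_0(\eta)\le C_0H^{\bar q}(A/\eta)^p+C_0\,\cN_0(H\eta),
\]
with $C_0$ independent of $H$. Fix $H$ so that $C_0H^{-p}\le1/2$. The supremum of $(\eta/A)^p\cN_0(\eta)$ over $\eta\ge\eta_n$ is finite by \eqref{eq:desc}. It is at most a constant plus half of itself, which proves the lemma.
\end{proof}

\begin{lemma}\label{le:alg}
Under the assumptions of Theorem \ref{th:upper}, let $A>0$ and $\eta=A(n+1)^{-1/p}$. If $\cN_0(\eta')\lesssim(A/\eta')^p$ for all $\eta'\ge\eta$, then
\[
\big(\E\|f-\hat s_n\|_q^s\big)^{1/s}\lesssim\Pi_n\,A\,(n+1)^{-\alpha}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{le:b}, $\cN(x\eta)\lesssim nx^{-p}$ for $x\ge1$. The variables $\err(Q)$ and $U(Q)$ are defined for all cells, whether or not the algorithm visits them.

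\emph{Step 1: the final score.} Let $\hat\eta$ be the largest score in the returned partition. The algorithm meets $n'\gtrsim n$ partitions. The selected cells and a cell of largest score in the last partition are $n'$ distinct cells, and each has $U(Q)\ge\hat\eta$.

For $x$ larger than a constant, at most $\cN(\sqrt x\,\eta)\le n'/2$ cells have $b(Q)>\sqrt x\,\eta$. Among the other cells, for any $k\ge\bar q$, the expected number with $U(Q)>x\eta$ is at most
\[
C_k\sum_{b(Q)\le\sqrt x\eta}\Big(\frac{b(Q)}{x\eta}\Big)^k\le C_k\,x^{-k/2}\,\cN(\sqrt x\,\eta)\lesssim nx^{-k/2}.
\]
Markov's inequality gives $\PP(\hat\eta>x\eta)\lesssim x^{-k/2}$. So every $L^k(\PP)$ norm of $\hat\eta$, $k<\infty$, is $O(\eta)$.

\emph{Step 2: the error.} Let $\mathcal B=\{Q:b(Q)>\eta\}$. This is a deterministic set of $O(n)$ cells. Put $T_Q=\err(Q)/U(Q)$, with $0/0=0$. The global error is the $\ell^q$ norm of $\err(Q)$ over the returned partition. Hence
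\[
\|f-\hat s_n\|_q\le\Big(\sum_{Q\notin\mathcal B}\err(Q)^{\bar q}\Big)^{1/\bar q}+\hat\eta\,\|T\|_{\ell^q(\mathcal B)} .
\]
By Lemma \ref{le:b} and Minkowski's inequality, every $L^k(\PP)$ norm of the first term is $O(\eta n^{1/\bar q})$, and $n^{1/\bar q}\lesssim n^{1/q}\Pi_n$.

For the second term, Theorem \ref{th:tail} gives $\PP(T_Q>t)\lesssim t^{-r}$. Choose $s'\in(s,r)$, with $s'\ge q$ if $q<r$. We claim that $\|T\|_{\ell^q(\mathcal B)}$ has $L^{s'}(\PP)$ norm $O(n^{1/q}\Pi_n)$. If $q<r$, this is Minkowski's inequality. If $q\ge r$, cut each $T_Q$ at $t_0=n^{1/r}$. The large values satisfy
\[
\E\sum_{Q\in\mathcal B}T_Q^{s'}\mathbf 1_{\{T_Q>t_0\}}\lesssim nt_0^{s'-r}=t_0^{s'},
\]
and the $\ell^{s'}$ norm dominates the $\ell^q$ norm. For the small values, $\E\sum_{\mathcal B}\min(T_Q,t_0)^q$ is $O(n\log n)$ if $q=r$, and $O(t_0^q)$ if $r<q<\infty$. If $q=\infty$, they are at most $t_0$. This proves the claim.

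By H\"older's inequality, the error has $L^s(\PP)$ norm $O(\eta n^{1/q}\Pi_n)$. Finally, $\eta n^{1/q}\le A(n+1)^{-\alpha}$.
\end{proof}

Theorem \ref{th:upper} is trivial for $V=0$. Otherwise it follows from Lemmas \ref{le:oracle} and \ref{le:alg}, because $R_{n,\alpha}(V)=A(n+1)^{-\alpha}$. \qed

\subsection{Proof of Theorem \ref{th:lower}}

Fix a small $\epsilon>0$, and let $n$ be large. Put
\[
N=n^{1-2\epsilon},\qquad\rho=c_1n^{-1/d},\qquad\vartheta=N^{-1/J},\qquad\sigma=\rho^{d/2}\vartheta^{-K},
\]
where $c_1$ is such that $n$ balls of radius $\rho$ have total volume at most $1/4$. For a finite set $Y\subset\X$, let
\[
V_Y=\mathrm{Leb}+\sigma^2\sum_{z\in Y}\sum_{i=0}^K\delta_{z+i\vartheta\rho e_1}.
\]
Under $V_Y$ we have $f=f_0+\sigma\sum_{z\in Y}u_{z,\zeta_z}$. Here $f_0$ is the stationary field, and the $\zeta_z$ are independent standard Gaussian vectors. By Lemma \ref{le:silent} and \eqref{eq:K}, a silent cluster satisfies
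\begin{equation}\label{eq:E}
\|L\,\sigma\tilde u_{z,\zeta}\|_2\lesssim1,\qquad
\sigma\|u_{z,\zeta}-\tilde u_{z,\zeta}\|_q\ge2E_n,\qquad
E_n=c_2\,n^{-\nu/d-1/q}N^{1/r}.
\end{equation}

\emph{Step 1: every strategy misses a silent cluster.} Let $Y$ be a Poisson process of intensity $N$. By thinning, the silent clusters form a Poisson process independent of the others, with mean number of order $N\vartheta^J=1$. So there is none with probability at least $c$, and exactly one with probability at least $c$. In the latter case its location $z$ is uniform.

Condition on the sum $f_1$ of the other clusters and on the random seed of the strategy. Let $\hat f[h]$ and $X[h]$ be the output and the design when the strategy is run on $f_1+h$. If $\|\hat f[f_0]-f_1-f_0\|_q\ge E_n$ with probability at least $1/2$, then the case of no silent cluster gives an error of at least $E_n$ with probability at least $c/2$.

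Otherwise, consider the set
\[
\mathcal E=\big\{(h,z):\ \|\hat f[h]-f_1-h\|_q<E_n,\quad X[h]\cap B(z,\rho)=\emptyset\big\}.
\]
The location $z$ is independent of $f_0$, so $\PP((f_0,z)\in\mathcal E)\ge1/4$. The Cameron--Martin norm of $f_0$ is $h\mapsto\|Lh\|_2$. By \eqref{eq:E}, the Cameron--Martin formula and the Cauchy--Schwarz inequality, for every silent $\zeta$,
\[
\PP\big((f_0+\sigma\tilde u_{z,\zeta},z)\in\mathcal E\big)\ge c\,\PP\big((f_0,z)\in\mathcal E\big)^2\ge c/16 .
\]
On this event no evaluation falls in $B(z,\rho)$. So the strategy makes the same observations and returns the same output when $\tilde u_{z,\zeta}$ is replaced by $u_{z,\zeta}$. By \eqref{eq:E}, its error on $f_1+f_0+\sigma u_{z,\zeta}$ is at least $E_n$.

In both cases the error is at least $E_n$ with probability bounded below. Since $\PP(\#Y>2N)\to0$, there is a deterministic $Y$ with $\#Y\le2N$ such that $V=V_Y$ satisfies $\E_V\|f-\hat f\|_q\gtrsim E_n$.

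\emph{Step 2: the oracle does not miss it.} Let $\eta=N^{-\nu/d-1/q}$. If $q=\infty$, take $\bar q\ge1/\epsilon$. Both $V(\X)$ and $1/\eta$ are at most a fixed power of $n$.

The Lebesgue part of $V$ has $b_0(Q)=\ell^{\nu+d/q}$, and it contributes $O(N)$ to $\cN_0(\eta)$. The atoms occupy $O(N)$ cells of each size, and they contribute $O(N\log n)$. Together with \eqref{eq:desc}, this gives, for every $p'\in(0,2]$,
\[
\cN_0(\eta')\lesssim N\log n\,\big(V(\X)^{1/2}/\eta'\big)^{p'},\qquad\eta'\ge\eta .
\]
Take $p'$ small, and then $m$ large. Lemma \ref{le:b} gives $\cN(\eta)\lesssim N^{1+\epsilon}$.

Knowing $V$, the oracle starts from $\X$ and splits cells until each satisfies $b(Q)\le\eta$. It then uses polynomial regression of degree $m$ on each cell. There are at most $\cN(\eta)$ splits, so this costs $k\lesssim N^{1+\epsilon}\le n^{1-\epsilon}$ evaluations. By Lemma \ref{le:b},
\[
e_k^\star(V)\lesssim\Big(\sum_{b(Q)\le\eta}b(Q)^{\bar q}\Big)^{1/\bar q}\le\eta\,\cN(\eta)^{1/\bar q}\lesssim N^{-\nu/d+2\epsilon}.
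\]
Moreover $e_0^\star(V)\lesssim V(\X)^{1/2}$ is at most a fixed power of $n$. For $\alpha_0$ large enough in terms of $\epsilon$, and all $\alpha\ge\alpha_0$,
\[
R_{n,\alpha}(V)\le e_k^\star(V)+\Big(\frac{k+1}{n+1}\Big)^{\alpha_0}e_0^\star(V)\lesssim N^{-\nu/d+2\epsilon}.
\]
Hence $\E_V\|f-\hat f\|_q\gtrsim n^{1/r-1/q-C\epsilon}R_{n,\alpha}(V)$, with $C$ independent of $\epsilon$. Choose $\epsilon$ so that $C\epsilon<\varepsilon$. \qed

\subsection{Proof of Corollary \ref{co}}

Here $\bar q=2$, $\tau=\nu$ and $r>2$. The cells of side $\ell$ contribute to $\cN_0(\eta)$ at most a constant times
\[
\min\big(\ell^{-\delta},(A\ell^\nu/\eta)^2\big)\quad\text{in case 1},\qquad
\min\big(\ell^{-d},(A\ell^\nu/\eta)^\beta\big)\quad\text{in case 2}.
\]
In case 2 we used $\sum_i\min(1,x^2i^{-2/\beta})\lesssim x^\beta$. Summing over dyadic $\ell$ gives $\cN_0(\eta)\lesssim(A/\eta)^p$ for all $\eta>0$, with $1/p=\alpha+1/2$. Lemma \ref{le:alg} applies with $s=2$.

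For normal inverse Gaussian noise, $V=\sum b_i^2\delta_{y_i}$ with independent uniform locations. The masses $b_1^2\ge b_2^2\ge\cdots$ form a Poisson process of intensity $c\,x^{-3/2}e^{-c'x}dx$. Thus $b_i\lesssim1/\Gamma_i$, where $\Gamma_i$ are the arrival times of a standard Poisson process. Since $\PP(\Gamma_i\le xi)\le(ex)^i$, the variable $\sup_{i\ge3}i/\Gamma_i$ is square integrable. Also $b_1^2+b_2^2\le V(\X)$ is integrable. So $A=\sup_iib_i$ has $\E A^2<\infty$. Apply case 2 with $\beta=1$ conditionally on $V$, and integrate. \qed

\end{document}
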